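\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}

\title{An infinite spike-adding cascade driven by the cutoff value in the quadratic adaptive integrate-and-fire model with a passive dendrite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bf The quadratic adaptive integrate-and-fire neuron fires when its potential reaches a cutoff $\theta$. Touboul proved that the adaptation variable at that moment grows like $\log\theta$, and observed numerically that changing $\theta$ can change the spike pattern. We show how far this sensitivity can go once the neuron carries one passive dendritic compartment. Suppose that the subthreshold adaptation is positive, that the input excludes any equilibrium, that the coupling is weaker than the subthreshold adaptation, and that the compartment is fast enough. With all these parameters fixed, the cutoff alone produces stable periodic bursts of every sufficiently large length. Asymptotically, one spike is added each time $\theta$ is multiplied by a constant, which is determined by a planar differential equation, and the firing rate tends to infinity along this cascade. For suitable weak couplings the model is also chaotic at every large cutoff, in the sense that several burst lengths can follow each other in any order. The bursts contain of order $\log\theta$ spikes in a bounded time. We prove that no fixed stable linear system attached to a quadratic neuron can exceed this order, and that for the quartic model the corresponding number is bounded independently of the cutoff.}

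\section{Introduction}

Nonlinear integrate-and-fire neurons with adaptation are a standard ingredient of large network simulations. The quadratic model \cite{izh03,izh07} differs from its exponential \cite{bg05} and quartic \cite{tou08} relatives in the role of the cutoff $\theta$ at which a spike is declared. Touboul \cite{tou09} proved that its adaptation variable at the time of a spike diverges like $\log\theta$, while it converges in the two other models. His simulations show period doubling and chaos over a bounded range of cutoffs, and a firing rate that slowly decreases with $\theta$. He suggested that, with the other parameters fixed, a growing cutoff may carry the neuron through many bifurcations.

We construct an example in which this process never ends. It requires one more linear variable, the potential $v_d$ of a passive compartment:
\begin{equation}\label{eq:model}
\begin{cases}
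\dot v = F(v)-w+I+g\,(v_d-v),\\
\dot v_d = \gamma\,(v-v_d),\\
\dot w = a\,(b\,v-w).
\end{cases}
\end{equation}
When $v$ reaches $\theta$ it is reset to $c$, the variable $w$ is increased by $d$, and $v_d$ is unchanged. For $g=0$ this is the planar model of \cite{tou09}. The extension is a natural one, since the large-scale simulations of \cite{ie08} already use neurons made of electrically coupled compartments.

\begin{Assump}\label{ass}
$F(v)=v^2$, $a>0$, $b>0$, $c\in\mathbb R$, $d\ge0$, and
\[ I>b^2/4,\qquad 0<g<b,\qquad \gamma>ab/g. \]
\end{Assump}

The first inequality says that there is no equilibrium. The other two can be met for any such neuron, with a coupling $g$ as weak as one likes.

The mechanism is as follows. The area under a spike is about $\log\theta$, so each spike adds about $ab\log\theta$ to the adaptation current and $\gamma g\log\theta$ to the dendritic current. As $\gamma g>ab$, a spike provokes further spikes. As $g<b$, adaptation stops them in the end. The two currents, divided by $(\log\theta)^2$, turn out to follow the system
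\begin{equation}\label{eq:avg}
\dot{\bar u}=\gamma(g\nu-\bar u),\qquad \dot{\bar w}=a(b\nu-\bar w),\qquad \nu=\frac2\pi\sqrt{\bar u-\bar w}.
\end{equation}
Exactly one solution leaves the origin at time $0$ into $\{\bar u>\bar w\}$, and it returns to the diagonal at a finite time $T$ (Lemma~\ref{lem:avg}). Along this solution we set
\[ \kappa=\int_0^T\nu\,dt\in(0,\infty). \]

\begin{theorem}[infinite cascade]\label{thm:cascade}
Let Assumption~\ref{ass} hold, let $0<\varepsilon<1/(3\kappa)$, and let $B\subset\mathbb R^3$ be bounded. There are an integer $n_0$ and cutoffs $(\theta_n)_{n\ge n_0}$ with
\[ \Big|\log\frac{\theta_{n+1}}{\theta_n}-\frac1\kappa\Big|\le\varepsilon \]
such that the following holds for $e^{\varepsilon}\theta_n\le\theta\le e^{-\varepsilon}\theta_{n+1}$. The model has an orbitally asymptotically stable periodic solution. Its period consists of a burst of exactly $n$ spikes, whose duration is bounded independently of $n$, and a pause of length $\frac2a\log\log\theta+O(1)$. Every solution starting in $B$ fires only bursts of $n$ spikes and converges to this orbit.
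\end{theorem}

\begin{theorem}[chaos at every large cutoff]\label{thm:chaos}
Let $r\ge2$ be an integer and $K>4r+9$. Let Assumption~\ref{ass} hold with $\gamma=Kab/g$ and with $g/b$ smaller than a positive constant depending on $r$ and $K$. Then for every sufficiently large $\theta$ there is a set of $r$ consecutive integers such that each infinite sequence in this set is the sequence of burst lengths of some solution. These bursts have bounded duration and are separated by pauses of length $\frac1a\log\log\theta+O(1)$.
\end{theorem}

The next result shows that bursts of bounded duration cannot grow faster than $\log\theta$, whatever passive compartments and linear adaptation currents are attached.

\begin{theorem}[matching upper bound]\label{thm:upper}
Let $F$ be a polynomial of even degree at least $2$ with positive leading coefficient, and $\mathbf A$ a matrix whose eigenvalues have negative real parts. Consider
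\[ \dot v=F(v)+I+\mathbf m\cdot\mathbf y,\qquad \dot{\mathbf y}=\mathbf A\mathbf y+\mathbf b\,v, \]
with the reset $v\to c$, $\mathbf y\to\mathbf y+\mathbf d$ at $v=\theta$. Fix a bounded set of initial conditions. There is a constant $C$ such that, for all large $\theta$, every time interval of length one contains at most $C\log\theta$ spikes if $\deg F=2$, and at most $C$ spikes if $\deg F\ge4$.
\end{theorem}

The spike patterns of planar models were related to a one-dimensional map in \cite{tb09}, and conditions for regular spiking were given in \cite{fox12}. Rubin, Signerska-Rynkowska, Touboul and Vidal \cite{rub17} proved spike adding and topological chaos with respect to the reset potential, for sufficiently slow adaptation. Spike adding through canards is studied in \cite{dkr21,car20}, and its link with chaos goes back to Terman \cite{ter91}. These works on spike adding start from a separation of time scales built into the equations. Here the equations are fixed and the cutoff creates the separation. To our knowledge, it had not been shown that the cutoff alone can generate infinitely many stable patterns, or that chaos can persist at all large cutoffs.

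Several ingredients are known. Averaging over spikes is classical for parabolic bursters \cite{ek86,rl87}, and quadratic neurons with two slow variables are used as such bursters in \cite{izh07,nb10}. Re-excitation of a soma by its dendrite is the ping-pong effect \cite{pr94,sl12}. A logarithmic contribution of the spike to electrical coupling appears in the mean-field theory of \cite{mp20}. Averaging gives the number of spikes only up to $o(\log\theta)$, and the main work below is to count them exactly.

In section~\ref{sec:burst} we follow the two linear variables from spike to spike. We prove the theorems in section~\ref{sec:patterns} and discuss them in section~\ref{sec:cons}.

\section{Adaptation and dendritic currents at the times of the spikes}\label{sec:burst}

Assumption~\ref{ass} is in force in this section. Our goal is Proposition~\ref{prop}, which provides a continuous function whose integer part is, away from its integer values, the length of a burst.

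Put $u=g(v_d-g/2)$, and write $v,c,\theta,w,I$ for $v-g/2$, $c-g/2$, $\theta-g/2$, $w-bg/2$ and $I+g^2/4-bg/2$. The model becomes
\begin{equation}\label{eq:nf}
\dot v=v^2+J,\qquad \dot u=\gamma(gv-u),\qquad \dot w=a(bv-w),
\end{equation}
where $J=I+u-w$ and $I>(b-g)^2/4$. We use the notation
\[ L=\log\theta,\qquad k=\gamma g-ab>0,\qquad S=|u|+|w|,\qquad D=\gamma u-aw. \]
Note that $\gamma>a$, that $D=\gamma(J-I)+(\gamma-a)w$, and that $\dot J=kv-D$. The subscript $j$ denotes a value just after the $j$th reset. The symbol $o(1)$ refers to $L\to\infty$. Constants in $C$, $O(\cdot)$ and $\asymp$ are uniform in large $L$ and in the initial conditions under consideration.

Where $\dot v>0$ we can take $v$ as the independent variable, as in \cite{tou09}. Let $p$ and $q$ be the derivatives of $J$ and $w$ with respect to an initial condition or to $L$, at fixed $v$ and fixed number of past spikes. Differentiating the equations for $dJ/dv$ and $dw/dv$ gives
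\begin{equation}\label{eq:var}
\dot p=\Big(\frac{D-kv}{\dot v}-\gamma\Big)p-(\gamma-a)q,\qquad
\dot q=\frac{a(w-bv)}{\dot v}\,p-aq.
\end{equation}
A reset leaves $(p,q)$ unchanged, except for the derivative in $L$. That one jumps by $\theta(\dot J,\dot w)/\dot v$, which equals $(k,ab)+o(1)$ when $S=O(L^2)$.

\subsection*{Between the bursts}

\begin{lemma}\label{lem:first}
(i) There is a constant $v^\sharp\ge1$ with the following property. A solution through a point $(v_*,u_*,w_*)$ with $v^\sharp\le v_*<\theta$ and $S\le v_*^2/3$ satisfies $\dot v\ge v^2/2$ until it fires, and is then reset to
\[ (u,w)=(u_*,w_*)+(\gamma g,ab)L+O(v_*). \]
(ii) Let $B$ be bounded and $L$ large. Every solution starting in $B$ reaches the cutoff transversally within a bounded time. The point $(u_1,w_1)$ equals $(\gamma g,ab)L+O(1)$, and is a smooth function of the initial condition with derivative $O(1)$.
\end{lemma}

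\begin{proof}
(i) While $S\le v^2/2$ we have $\dot v\ge v^2/2$ and
\[ \frac{d(u,w)}{dv}=\frac{(\gamma g,ab)}{v}+O\Big(\frac{1+S}{v^2}\Big). \]
The right side is bounded, so $S\le v^2/3$ persists if $v^\sharp$ is large. Gronwall's lemma gives $S\le C(v_*^2+\log v)$, and integration gives the formula.

(ii) Ignore the cutoff, and put $z=v+u/\gamma-w/a$ and $E=\int_0^t(1+v^2)\,dt$. Then
\[ \dot z=v^2-(b-g)v+I\asymp1+v^2. \]
Variation of constants and the Cauchy--Schwarz inequality give $S\le C(1+\sqrt E)$. Hence $E/C-C\le v\le C(1+E)$. The solution exists as long as $E$ is finite, and $E\ge t$. It therefore reaches any fixed large level $v_*$ in a bounded time and within a bounded set, and there $S\le C\sqrt{v_*}\le v_*^2/3$. Now (i) applies. The level $v_*$ is crossed with $\dot v\ge v_*^2/2$, so the crossing point has bounded derivative. After it, the coefficients of \eqref{eq:var} and the remaining time are bounded.
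\end{proof}

Put $v_0=(\gamma g+ab)/a+a/4$. Fix a large constant $R$, with $3\sqrt R\ge v^\sharp$, and set
\[ \mathcal C=\{w\ge R,\ |u|\le2w,\ |v|\le3\sqrt w\},\qquad \Sigma=\mathcal C\cap\{w=R\}. \]
The set $\Sigma$ is a compact rectangle that does not depend on $L$.

\begin{lemma}\label{lem:pause}
A solution starting in $\mathcal C$ with $w\asymp L^2$ leaves $\mathcal C$ in finite time, through $\Sigma$ or through $\{v=3\sqrt w\}$. Until then $w$ decreases, and
\begin{equation}\label{eq:pause}
w\asymp L^2e^{-at},\qquad \frac{d}{dt}\frac uw=-(\gamma-a)\frac uw+O(w^{-1/2}).
\end{equation}
If initially $v\le-v_0$ and $J\le-2v_0^2$, then it leaves through $\Sigma$, and the exit point has derivative $O(1/L)$ with respect to the initial point.
\end{lemma}

\begin{proof}
In $\mathcal C$, equation \eqref{eq:nf} gives the formula for $u/w$ and also $\dot w/w=-a+O(w^{-1/2})$, with constants independent of $R$. For large $R$ we get $\dot w\le-aw/2$. Thus $\int w^{-1/2}dt$ is bounded and \eqref{eq:pause} follows. The faces $|u|=2w$ cannot be crossed outwards. Neither can the face $v=-3\sqrt w$, where $\dot v\ge6w$ and $\frac{d}{dt}\sqrt w=O(\sqrt w)$.

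The conditions $v\le-v_0$ and $J\le-2v_0^2$ persist in $\mathcal C$. Indeed $\dot v<0$ when the first is an equality. When the second is an equality, $D>0$ for large $R$, so $\dot J<0$. Along such a solution let $(\xi_v,\xi_u,\xi_w)$ solve the usual linearization of \eqref{eq:nf}, and put $\|\xi\|=\frac a2|\xi_v|+|\xi_u|+|\xi_w|$. Then
\[ \frac{d}{dt}\|\xi\|\le(av+\gamma g+ab)|\xi_v|-\Big(\gamma-\frac a2\Big)|\xi_u|-\frac a2|\xi_w|\le-\frac a2\|\xi\|. \]
The exit time is $\frac2a\log L+O(1)$, which gives the factor $O(1/L)$. The projection onto $\Sigma$ along the flow is bounded, since $\dot w\le-aR/2$ there.
\end{proof}

\subsection*{The averaged burst}

For \eqref{eq:avg} write $\bar J=\bar u-\bar w$, $\bar D=\gamma\bar u-a\bar w$ and $N(t)=\int_0^t\nu$.

\begin{lemma}\label{lem:avg}
There is exactly one solution of \eqref{eq:avg} that starts at the origin and has $\bar J>0$ for small $t>0$, up to the next zero $T$ of $\bar J$. The time $T$ is finite, and $\dot{\bar J}(T)=-\bar D(T)<0$. On $(0,T)$ we have $0<\bar w<\bar u\le(2g/\pi)^2$, and $\bar w/\bar J$ is bounded near $0$.
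\end{lemma}

\begin{proof}
In the variables $y=\sqrt{\bar J}$ and $\rho=\bar w/\bar J$,
\begin{equation}\label{eq:blow}
\dot y=\frac k\pi-\frac{\gamma+(\gamma-a)\rho}{2}\,y,\qquad
\dot\rho=\frac{2(ab-k\rho)}{\pi y}+(\gamma-a)\rho(1+\rho).
\end{equation}
Multiplied by $y$, this field has a hyperbolic saddle at $(0,ab/k)$, with stable manifold $y=0$. The branch of the unstable manifold in $y>0$ gives a solution, which leaves the origin in finite time because $\dot y\to k/\pi$. Conversely, any solution as in the statement has $\bar u\sim\gamma gN$ and $\bar w\sim abN$ as $t\to0$. It therefore comes from the saddle and lies on that branch.

We have $\bar w>0$ and $\nu\le\frac2\pi\sqrt{\bar u}$, which gives the bound on $\bar u$. The bounded function $Z=\bar w/a-\bar u/\gamma$ starts at $0$ and satisfies $\dot Z=(b-g)\nu+\bar J>0$. If $T$ were infinite, $\nu$ would be integrable. Then $\bar u$, $\bar w$ and $Z$ would tend to $0$, which is impossible. Finally $\bar D(T)=(\gamma-a)\bar w(T)>0$.
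\end{proof}

We now put the origin of time at the first spike of a burst. We regard $L$, $u_1$ and $w_1$ as independent variables, with $(u_1,w_1)$ in
\[ \Omega_L=\{S\le2\gamma gL,\ u-w\ge kL/2\}. \]
Let $\partial$ be one of the three operators $\partial_L$, $L\partial_{u_1}$, $L\partial_{w_1}$, and let $(p,q)=(\partial J,\partial w)$. The averaged form of \eqref{eq:var} will be
\begin{equation}\label{eq:avgvar}
\dot{\bar p}=\Big(\frac{\bar D}{2\bar J}-\gamma\Big)\bar p-(\gamma-a)\bar q+\chi k\nu,\qquad
\dot{\bar q}=\frac{a\bar w}{2\bar J}\,\bar p-a\bar q+\chi ab\,\nu.
\end{equation}
In the three cases $\chi=1,0,0$, and the initial values are $(0,0)$, $(1,0)$ and $(-1,1)$. The coefficients are bounded near $t=0$, so these solutions are well defined on $[0,T)$.

\begin{lemma}\label{lem:limit}
In each case $\nu\bar q$ is bounded, and $\nu\bar p/\bar D$ has a finite limit $\ell$ as $t\to T$. For $\partial=\partial_L$ we have $\ell=\kappa$.
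\end{lemma}

We denote by $-\beta$ the value of $\ell$ for $\partial=L\partial_{w_1}$.

\begin{proof}
Let a prime denote $d/dN$. The vector $X=(\bar J,\bar w)$ solves $X'=(k,ab)-G(X)$, where $G=(\bar D,a\bar w)/\nu$ is homogeneous of degree $1/2$. For $\xi=(\bar p,\bar q)$, equation \eqref{eq:avgvar} reads $\xi'=\chi(k,ab)-dG(X)\xi$. Euler's identity $dG(X)X=G/2$ shows that $\xi=2X-NX'$ in the first case. Hence $\nu\xi\to-\kappa\dot X(T)$, as required.

In the other cases $\xi$ is a variation of $X$ at fixed $N$. Near $T$ we have $\dot{\bar J}\ne0$, so $y=\sqrt{\bar J}$ can serve as the independent variable, and the equations for $(\bar w,N)$ are smooth up to $y=0$. The variations of $\bar w$ and $N$ at fixed $y$ therefore have finite limits. They are $\bar q-\bar p\,\dot{\bar w}/\dot{\bar J}$ and $-\nu\bar p/\dot{\bar J}$, which proves the claim.
\end{proof}

\subsection*{From one spike to the next}

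Let $h_j=t_{j+1}-t_j$ be the $j$th interspike interval, and put $e_j=L/J_j+S_jJ_j^{-3/2}$.

\begin{lemma}\label{lem:step}
There is $\epsilon_0\in(0,1)$ with the following property for large $L$. Suppose that $J_j\ge kL/2$ and $S_j\le\min(g^2L^2,\epsilon_0J_j^{3/2})$. Then $J\asymp J_j$ up to and including the next reset, $h_j\asymp J_j^{-1/2}$, and $u,w$ move by $O(L+S_jh_j)$. With integrals taken over this interval,
\begin{gather}
h_j=\frac{\pi}{2\sqrt{J_j}}\big(1+O(e_j)\big),\quad
\int\frac{dt}{\dot v}=\frac{h_j}{2J_j}\big(1+O(e_j)\big),\quad
\int\frac{|v|\,dt}{\dot v}=O\Big(\frac1{J_j}\Big),\label{eq:step1}\\
(u_{j+1}-u_j,\ w_{j+1}-w_j)=(\gamma g,ab)L-(\gamma u_j,aw_j)h_j+O(L^{2/3}).\label{eq:step2}
\end{gather}
\end{lemma}

\begin{proof}
As long as $J\ge J_j/2$ we have $\dot v\ge(v^2+J_j)/2$. The elapsed time is then $O(J_j^{-1/2})$, and $\int|v|\,dt=O(L)$. So $u$ and $w$ move by $O(L+S_jJ_j^{-1/2})=O(e_jJ_j)$. Since $v\ge c$, the equation $\dot J=kv-D$ also gives
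\[ J-J_j\ge-C(S_j+L)J_j^{-1/2}. \]
This exceeds $-J_j/2$ for small $\epsilon_0$ and large $L$, so the bounds persist until the spike. As $e_j$ is bounded, we get $J\asymp J_j$ and $1/\dot v=(1+O(e_j))/(v^2+J_j)$.

Substitute $dt=dv/\dot v$. Replacing the range $[c,\theta]$ by $[0,\infty)$ has relative cost $O(J_j^{-1/2})=O(e_j)$, and yields \eqref{eq:step1}. The bounds $1\le J\le CL^2$ give $\int v\,dt=L+O(\log L)$. Finally the integrals of $u-u_j$ and $w-w_j$ are $O(LJ_j^{-1/2}+S_j/J_j)$. This is $O(L^{2/3})$ because $J_j\ge kL/2$ and $J_j\ge S_j^{2/3}$, and \eqref{eq:step2} follows.
\end{proof}

\begin{lemma}\label{lem:bulk}
Fix $T'<T$. For large $L$ and $(u_1,w_1)\in\Omega_L$, Lemma~\ref{lem:step} applies at all resets in $[0,T']$. Uniformly on this interval and in $\Omega_L$,
\[ (u,w)/L^2\to(\bar u,\bar w),\qquad (p,q)/L\to(\bar p,\bar q). \]
\end{lemma}

\begin{proof}
For a small constant $N_0$ we first show that
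\begin{equation}\label{eq:start}
J_j\ge kjL/2,\qquad S_j\le2\gamma g\,jL\qquad(1\le j\le N_0L).
\end{equation}
This holds for $j=1$. If it holds for $j$, then Lemma~\ref{lem:step} applies and $S_jh_j\le C\sqrt{N_0}\,L$. The increment \eqref{eq:step2} is then $(\gamma g,ab)L+O(\sqrt{N_0}\,L)$, which closes the induction. In particular $t_j\le C\sqrt{j/L}$ in this range.

Where $J_j/L^2$ is bounded away from $0$, we have $e_j=O(1/L)$. By \eqref{eq:step1} and \eqref{eq:step2}, the points $(u_j/L^2,w_j/L^2,t_j)$ then follow the Euler scheme for \eqref{eq:avg} in the variable $N$, with step $1/L$ and local error $o(1/L)$. By \eqref{eq:start}, every limit of these polygons is a solution that leaves the origin at time $0$ with $\bar J>0$. It is thus the solution of Lemma~\ref{lem:avg}. The field is smooth for $\bar J>0$, and $\bar u+\bar w<g^2$, so the convergence extends to $[0,T']$. The number of spikes divided by $L$ tends to $N(t)$.

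On $[0,T']$ we now have $S\le CJ\le C\dot v$, and
\[ \int\frac{|v|\,dt}{\dot v}\le C\sum_j\frac1{J_j}=O\Big(\frac{\log L}{L}\Big). \]
By \eqref{eq:var} and Gronwall's lemma, $(p,q)/L$ is bounded, and its increment over any interval $[t,t']$ is $O(t'-t)+o(1)$. Along subsequences it therefore converges uniformly. By \eqref{eq:step1}, $L^2/\dot v$ converges weakly to $1/(2\bar J)$ on compact subsets of $(0,T']$. The sum of the jumps, divided by $L$, converges to $\chi(k,ab)N(t)$. Every limit thus solves \eqref{eq:avgvar} with the stated initial value.
\end{proof}

\subsection*{The end of the burst}

The convergence of the derivatives is not uniform up to $T$, where $\bar p$ may diverge. To get through this last part we follow the quantity
\[ \Psi=\frac4{3\pi}\,\frac{J^{3/2}}{D}, \]
which estimates the number of spikes still to come.

\begin{lemma}\label{lem:end}
Let $\varepsilon>0$. If $\eta>0$ is small enough and $M$ is large enough, the following holds for all large $L$ and all $(u_1,w_1)\in\Omega_L$. From the first reset after time $T-\eta$, the sequence $\Psi_j$ decreases strictly until it passes $M$, say $\Psi_{j^*}\ge M>\Psi_{j^*+1}$. Lemma~\ref{lem:step} applies for all $j\le j^*$, and $|\Psi_{j^*}-\Psi_{j^*+1}-1|\le\varepsilon$. For $j\in\{j^*,j^*+1\}$,
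\[ t_j=O(1),\qquad w_j\asymp D_j\asymp L^2,\qquad |\partial\Psi_j-\ell|\le\varepsilon,\qquad |p_j|+|q_j|=O(L^{4/3}). \]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\eta$ or $M$, and $L$ is large in terms of both. Let $i$ be the first reset after $T-\eta$. By Lemmas~\ref{lem:avg}, \ref{lem:limit} and~\ref{lem:bulk},
\[ J_i\asymp\eta L^2,\qquad u_i,\,w_i=(\bar w(T)+O(\eta))L^2,\qquad |p_i|+|q_i|\le CL/\sqrt\eta. \]

\emph{The orbit.} Suppose that $J_j\le J_i$, that $\Psi_j\ge M$, and that $u_j/L^2$ and $w_j/L^2$ lie in a small fixed neighborhood of $\bar w(T)$. Then Lemma~\ref{lem:step} applies, and $L\le C\sqrt\eta\,L^2h_j$. Hence
\begin{equation}\label{eq:drop}
J_j-J_{j+1}=D_jh_j+O(L)\asymp L^2h_j,
\end{equation}
while $u$ and $w$ move by $O(L^2h_j)$. Summing, the elapsed time is $O(\eta)$ and the total displacement is $O(\eta L^2)$. So the suppositions persist until $\Psi$ falls below $M$. At each step the relative decrease of $J$ is at least $h_j/(C\eta)$, and the relative change of $D$ is $O(h_j)$. Thus $\Psi_j$ decreases strictly.

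For $j=j^*$ we have $\Psi_j\asymp M$ and $e_j=O(1/M)$, so \eqref{eq:step1} and \eqref{eq:drop} give
\[ \Psi_j-\Psi_{j+1}=\tfrac2\pi\sqrt{J_j}\,h_j+O(1/M)=1+O(1/M). \]
By \eqref{eq:drop}, the sum of a power $J_j^{\,s}$ over $i\le j\le j^*$ is at most $CL^{-2}\int J^{s+1/2}dJ$, taken over $[J_{j^*+1},J_i]$. Therefore
\begin{equation}\label{eq:sums}
\sum1\le C\eta^{3/2}L,\qquad \sum\frac L{J_j}\le C\sqrt\eta,\qquad \sum\frac{L^4}{J_j^3}\le\frac CM.
\end{equation}

\emph{The integrating factor.} Put $\mathcal E(t)=\exp\int_{t_i}^t(D/\dot v)\,dt$, an increasing function. On the $j$th interval $D=D_j(1+O(h_j))$, and both $h_j$ and $D_jh_j/J_j$ are $O(e_j)$. So \eqref{eq:step1} and \eqref{eq:drop} give
\[ \int_{t_j}^{t_{j+1}}\frac{D}{\dot v}\,dt=\frac{D_jh_j}{2J_j}+O(e_j^2)
=\frac12\log\frac{J_j}{J_{j+1}}+O\Big(\frac L{J_j}+\frac{L^4}{J_j^3}\Big). \]
With \eqref{eq:sums} we obtain, for $i\le j\le j^*+1$,
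\begin{equation}\label{eq:E}
\mathcal E(t_j)=(J_i/J_j)^{1/2}\big(1+O(\sqrt\eta+1/M)\big).
\end{equation}

\emph{The derivatives.} Let $P$ be the supremum of $|p|/\mathcal E$ on $[t_i,t_{j^*+1}]$. By \eqref{eq:step1} and \eqref{eq:sums}, on this interval $\int|v|\,dt/\dot v=o(1)$, and the jumps of $(p,q)$ add up to $O(\eta^{3/2}L)$. Since $w\le CD$ and $\dot{\mathcal E}=D\mathcal E/\dot v$, the second equation of \eqref{eq:var} gives $|q|/\mathcal E\le C(P+L/\sqrt\eta)$. The first equation reads
\[ \frac{d}{dt}\frac p{\mathcal E}=-\Big(\gamma+\frac{kv}{\dot v}\Big)\frac p{\mathcal E}-(\gamma-a)\frac q{\mathcal E}. \]
The interval has length $O(\eta)$, so $|p/\mathcal E-p_i|\le C\eta(P+L/\sqrt\eta)$. For small $\eta$ it follows that $P\le CL/\sqrt\eta$ and $p/\mathcal E=p_i+O(\sqrt\eta\,L)$. By \eqref{eq:E}, $|p_j|+|q_j|\le CL^2/\sqrt{J_j}$, which is $O(L^{4/3})$. Moreover
\[ \partial\Psi_j=\frac2\pi\frac{\sqrt{J_j}\,p_j}{D_j}-\Psi_j\,\frac{\gamma p_j+(\gamma-a)q_j}{D_j}
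=\frac2\pi\frac{\sqrt{J_i}\,p_i}{D_i}+O(\sqrt\eta+1/M), \]
because the term containing $\Psi_j$ is $O(J_j/L^2)=O(\eta)$. As $L\to\infty$ the main term tends to $(\nu\bar p/\bar D)(T-\eta)$, and this tends to $\ell$ as $\eta\to0$.
\end{proof}

The last few spikes are governed by the equation
\begin{equation}\label{eq:airy}
dx/ds=x^2-s,\qquad\text{with reset from $x=+\infty$ to $x=0$.}
\end{equation}
The substitution $x=-Y'/Y$ turns it into Airy's equation $Y''=sY$. Let $s_0\approx-1.02$ be the largest zero of $\Ai'$. On $[s_0,\infty)$ the solution $-\Ai'/\Ai$ is finite, and it is positive except at $s_0$. Since $\Ai$ decays and $\Bi$ grows at $+\infty$, with $\Bi'/\Bi\sim\sqrt s$ \cite[Chapter 9]{nist}, solutions above this one blow up. Solutions below it exist for all later $s$ and are asymptotic to $-\sqrt s$.

A solution that starts from $x(s)=0$ increases while $s<0$. It therefore blows up if and only if $s<s_0$, at a point that we call $A(s)>s$. Until then $x'>0$, because $x''=-1$ at any zero of $x'$, so that $x'$ would stay negative afterwards. The map $A$ is continuous, and strictly increasing by comparison. It tends to $+\infty$ at $s_0$, and $A(s)-s\to0$ as $s\to-\infty$. It is thus a homeomorphism from $(-\infty,s_0)$ onto $\mathbb R$ without fixed points, and the points $s_m=A^{-m}(s_0)$ decrease to $-\infty$.

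\begin{proposition}\label{prop}
Let $0<\varepsilon<1/2$. For large $L$ and $(u_1,w_1)\in\Omega_L$ there is a continuous, piecewise smooth function $\Phi(L,u_1,w_1)$ with the following properties, in which $n$ is an integer and constants may depend on $\varepsilon$.
\begin{enumerate}
\item[(a)] $|\partial_L\Phi-\kappa|\le\varepsilon$, \ $|L\partial_{w_1}\Phi+\beta|\le\varepsilon$, \ and \ $\partial_{u_1}\Phi=O(1/L)$.
\item[(b)] If $n+\varepsilon\le\Phi\le n+3/2$, the first $n$ spikes are transversal and occur within a bounded time. Moreover $w_n\asymp L^2$ and $J_n=O(L^{4/3})$.
\item[(c)] If $n+\varepsilon\le\Phi\le n+1-\varepsilon$, the solution then reaches $\Sigma$ without firing again, at time $\frac2a\log L+O(1)$. The arrival point is smooth in $(u_1,w_1)$, with derivative $O(L^{-2/3})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:end} with a tolerance much smaller than $\varepsilon$, and with $M=\frac4{3\pi}|s_m|^{3/2}$ for a large $m\ge1$. Define
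\[ \Phi=j^*+m+1+f,\qquad f=\frac{\Psi_{j^*}-M}{\Psi_{j^*}-\Psi_{j^*+1}}\in[0,1). \]
The number $j^*+f$ is the point where the linear interpolation of a strictly decreasing sequence equals $M$. Each term of this sequence is locally smooth in $(L,u_1,w_1)$. So $\Phi$ is continuous, and is locally a selection from at most two smooth functions. On each piece
\[ \partial\Phi=\frac{(1-f)\,\partial\Psi_{j^*}+f\,\partial\Psi_{j^*+1}}{\Psi_{j^*}-\Psi_{j^*+1}}, \]
which proves (a).

For (b) and (c) it suffices to prove the bounds along some subsequence of any sequence of data with $L\to\infty$. Put $\lambda=D_{j^*}^{1/3}\asymp L^{2/3}$ and
\[ x=v/\lambda,\qquad s=-J/\lambda^2,\qquad \tau=\lambda(t-t_{j^*}). \]
We may assume that $f$ converges, that $n-j^*$ is constant, and that the value of $s$ at $\tau=0$ converges to some $\sigma$. Between spikes,
\[ dx/d\tau=x^2-s,\qquad ds/d\tau=(D-kv)/\lambda^3. \]
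Consider a bounded range of $\tau$ and a bounded number of spikes. While $s$ is bounded, $x$ is bounded below and $dx/d\tau\ge x^2/2$ for large $x$. Hence $\int|v|\,dt=\int|x|\,d\tau=O(L)$. Then $u$ and $w$ move by $O(L^{4/3})$, and $D/\lambda^3\to1$. Since $L/\lambda^2\to0$, we get $s=\sigma+\tau+o(1)$, so $s$ does remain bounded.

The angle $\varphi=\arctan x$ solves $d\varphi/d\tau=\sin^2\varphi-s\cos^2\varphi$. It is reset from $\pi/2-o(1)$, which it reaches transversally, to $o(1)$. The solution and its spike times therefore converge to those of \eqref{eq:airy} started from $x(\sigma)=0$.

By the choice of $M$ we have $\sigma\le s_m\le A(\sigma)$. The first inequality is strict if $\lim f>0$, and the second is strict if $\lim f<1$. In case (b), either $n=j^*+m$, or $n=j^*+m+1$ and $\sigma<s_m$. In both situations the limit solution fires at least $n-j^*$ more times, which proves (b). Up to the $n$th spike the limit of $d\varphi/d\tau$ is positive, so $\dot v\ge(\lambda^2+v^2)/C$. The coefficients of \eqref{eq:var} then have bounded integrals on $[t_{j^*},t_n]$. By Lemma~\ref{lem:end}, the derivative of $(u_n,w_n)$ with respect to $(u_1,w_1)$ is $O(L^{1/3})$.

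In case (c) we have $n=j^*+m+1$ and $A^{m+1}(\sigma)>s_0$. The limit solution does not fire again, and reaches the region $x<-1$, $s>1$. So after a time $O(1/\lambda)$, during which $v=O(\lambda)$, the true solution lies in $\mathcal C$ with $v\le-\lambda$ and $J\le-\lambda^2$. The flow over this time has bounded derivative. Lemma~\ref{lem:pause} gives the arrival on $\Sigma$ and a further factor $O(1/L)$.
\end{proof}

\section{Spike patterns at large cutoffs}\label{sec:patterns}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
We work with \eqref{eq:nf}, and enlarge $B$ to a closed ball containing $\Sigma$ in its interior. Apply Proposition~\ref{prop} with a tolerance $\varepsilon'$ that is small in terms of $\varepsilon$ and $\kappa$. By (a), the function $\Phi_0(L)=\Phi(L,\gamma gL,abL)$ has slope within $2\varepsilon'$ of $\kappa$ for large $L$. For large $n$ define $L_n$ by $\Phi_0(L_n)=n$. Then $|L_{n+1}-L_n-1/\kappa|\le\varepsilon/2$, and
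\[ n+2\varepsilon'\le\Phi_0(L)\le n+1-2\varepsilon'\qquad\text{for } L_n+\varepsilon/2\le L\le L_{n+1}-\varepsilon/2. \]

Fix such an $L$ and an initial point in $B$. By Lemma~\ref{lem:first}(ii), $(u_1,w_1)$ lies in $\Omega_L$, at a bounded distance from $(\gamma g,ab)L$. By (a), $\Phi(L,u_1,w_1)=\Phi_0(L)+O(1/L)$. Thus (b) and (c) apply. The solution fires exactly $n$ spikes in a bounded time, and then reaches $\Sigma$ at time $\frac2a\log L+O(1)$.

This defines a smooth map $\Pi:B\to\Sigma\subset B$ with derivative $O(L^{-2/3})$. As $B$ is convex, $\Pi$ is a contraction for large $n$. Its restriction to $\Sigma$ is a Poincar\'e map, so its fixed point gives an orbitally asymptotically stable periodic solution that attracts all of $B$. In the original coordinates take $\theta_n=e^{L_n}+g/2$. The shift changes logarithms by $o(1)$, which the margins $\varepsilon/2$ absorb.
\end{proof}

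The chaotic solutions come from a late spike that starts a new burst while $w$ is still of order $L$. The remaining adaptation then changes the length of the new burst, by an amount measured by $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
\emph{The size of $\beta$.} Multiply time by $\gamma$ and divide $(\bar u,\bar w)$ by $g^2$. This leaves $k\beta$ unchanged and turns \eqref{eq:avg} into
\[ \dot{\bar u}=\nu-\bar u,\qquad \dot{\bar w}=\nu/K-\delta\bar w,\qquad \delta=\frac{g}{Kb}, \]
for which $k=1-1/K$. The conclusions of Lemma~\ref{lem:avg} also hold at $\delta=0$. There $\bar w=N/K<\bar u$ is bounded, so $T=\infty$ would force $\bar u\to0$, a contradiction.

The number $\beta$ is continuous at $\delta=0$. Indeed, the unstable manifold in \eqref{eq:blow} depends continuously on $\delta$, and for $\chi=0$ the coefficients of \eqref{eq:avgvar} are continuous functions of $\rho$ and $\delta$. Near $T$, the equations in the variable $y$ used in Lemma~\ref{lem:limit} are smooth in $\delta$.

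At $\delta=0$, the solution of \eqref{eq:avgvar} defining $\beta$ has $\bar q\equiv1$. The vector $K\,d(\bar J,\bar w)/dN$ solves the same homogeneous system and also has second component $1$. Its first component starts at $K-1>-1$. By comparison for the scalar first equation, $\bar p<K\dot{\bar J}/\nu$. Letting $t\to T$ gives $\beta\ge K$, that is, $k\beta\ge K-1$. Hence, in the original units,
\[ k\beta>4(r+2)\qquad\text{when $g/b$ is small.} \]

\emph{Crossings.} Apply Proposition~\ref{prop} with $\varepsilon$ so small that $k(\beta-\varepsilon)\ge4(r+2)$. For a small constant $\zeta\le k/12$ consider the rectangle
\[ \mathcal Q=\{|u-\gamma gL|\le\zeta L,\ \ kL/12\le w-abL\le kL/3\}\subset\Omega_L. \]
A \emph{crossing} is a path in $\mathcal Q$ joining the two sides on which $w$ is constant. By (a), the values of $\Phi$ at the midpoints of these sides differ by at least $r+2$. For small $\zeta$, on each of these sides $\Phi$ is within $1/2$ of its value at the midpoint. So along every crossing $\Phi$ takes all values in one fixed interval of length $r+1$. This interval contains $[n+\frac12,n+\frac32]$ for $r$ consecutive integers $n$, which we call admissible.

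We claim that, for every crossing and every admissible $n$, some subpath is sent to a crossing by the map $(u_1,w_1)\mapsto(u_{n+1},w_{n+1})$. The corresponding solutions will fire $n$ spikes in a bounded time and then pause for a time $\frac1a\log L+O(1)$.

Take first a subpath on which $\Phi$ stays in $[n+\frac12,n+\frac32]$ and goes from one end of this interval to the other. By (b), the $n$th reset lies in $\mathcal C$ with $w\asymp L^2$, so Lemma~\ref{lem:pause} applies. If the solution leaves $\mathcal C$ through $\Sigma$, then $w_{n+1}=abL+O(1)$ by Lemma~\ref{lem:first}(ii). Otherwise it leaves at a point with $v_*=3\sqrt{w_*}$ and $S\le v_*^2/3$, and Lemma~\ref{lem:first}(i) gives
\begin{equation}\label{eq:late}
(u_{n+1},w_{n+1})=(u_*,w_*)+(\gamma g,ab)L+O(\sqrt{w_*}).
\end{equation}
In both cases the spike occurs and is transversal, so $(u_{n+1},w_{n+1})$ is continuous along the subpath.

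Where $\Phi=n+\frac12$, (c) gives $w_{n+1}=abL+O(1)$. Where $\Phi=n+\frac32$, (b) applied to $n+1$ gives $w_{n+1}\asymp L^2$. On a smaller subpath, $w_{n+1}-abL$ therefore stays in $[kL/12,kL/3]$ and joins its two ends. On that subpath \eqref{eq:late} must hold, with $w_*\asymp L$. By \eqref{eq:pause}, the pause lasts $\frac1a\log L+O(1)$, and $u_*/w_*=o(1)$. So $u_{n+1}=\gamma gL+o(L)$ and the image is a crossing, as claimed.

Given a sequence of admissible integers, apply the claim repeatedly, starting from any crossing. This produces nested compact intervals of the parameter of that path. A point in their intersection gives the required solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Moving a constant from $I$ to $F$, we may assume that $F(v)\ge\alpha(1+v^2)$ with $\alpha>0$. Put $\Lambda=1+\int_0^\theta v\,dv/F(v)$. Choose a norm adapted to $\mathbf A$, and positive constants $\mu,C_1,\epsilon$, such that between spikes
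\[ \tfrac{d}{dt}\|\mathbf y\|\le-2\mu\|\mathbf y\|+C_1|v|,\qquad \epsilon\,|\mathbf m\cdot\mathbf y|\le\mu\|\mathbf y\|. \]
Let $C_2=C_1+\mu\epsilon$, and let $H=C_3\Lambda$ for a large constant $C_3$. For large $\theta$ we have $H<\theta$. Define $\psi$ by $\psi(0)=0$ and
\[ \psi'(v)=\epsilon\quad(|v|\le H),\qquad \psi'(v)=-C_2|v|/F(v)\quad(|v|>H). \]
If $C_3$ is large, then $|\psi'|\le\epsilon$, $\psi\ge-\epsilon H$ on $(-\infty,\theta]$, and
\[ \psi(\theta)-\psi(c)-\|\mathbf d\|\ge\epsilon H-C_2\Lambda-\epsilon|c|-\|\mathbf d\|\ge\epsilon H/2. \]
So $\mathcal L=\|\mathbf y\|+\psi(v)$ is at least $-\epsilon H$, and drops by at least $\epsilon H/2$ at each spike. Almost everywhere between spikes,
\[ \dot{\mathcal L}+\mu\mathcal L\le C_2|v|+\psi'(v)F(v)+\epsilon|I|\le\Gamma:=C_2H+\epsilon\max_{|v|\le H}F+\epsilon|I|. \]
It follows that $|\mathcal L|\le C\Gamma$ and $\dot{\mathcal L}\le C\Gamma$. An interval of length one therefore contains at most $C\Gamma/H$ spikes. If $\deg F=2$, then $H\asymp\log\theta$ and $\Gamma\asymp H^2$. If $\deg F\ge4$, then $H\asymp\Gamma\asymp1$.
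\end{proof}

\section{Consequences}\label{sec:cons}

Under Assumption~\ref{ass}, letting $\varepsilon\to0$ in Theorem~\ref{thm:cascade} gives a lower bound on the sensitivity to the cutoff. One neuron, started from one initial condition, settles on at least $(\kappa-o(1))\log\Theta$ different stable patterns as the cutoff ranges up to $\Theta$. On a logarithmic scale, the cutoffs at which it settles on such a burst have density one. There is no cutoff beyond which the pattern stops changing.

The constant $\kappa$ does not involve $I$, $c$ or $d$, so no other fixed choice of these parameters within Assumption~\ref{ass} removes the cascade or changes its asymptotic spacing. The spacing can be very fine. At $a=0$, with $b$, $g$ and $\gamma$ fixed, the unstable branch of \eqref{eq:blow} lies in $\rho=0$ and converges to $y=2g/\pi$, so the averaged burst never ends. By continuous dependence, $\kappa\to\infty$ as $a\to0$. For slow adaptation, the factor $e^{1/\kappa}$ that adds one spike is thus close to $1$.

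The effect on the firing rate is opposite to the one reported for the planar model in \cite{tou09}, where the rate decreases towards zero. Along the cascade the mean rate is of order $\log\theta/\log\log\theta$. This happens for arbitrarily weak coupling, provided that the compartment is fast enough. A test of robustness carried out on the soma alone therefore does not extend to the compartmental neuron.

Theorem~\ref{thm:upper} applies to \eqref{eq:model} once the term $-gv$ is included in $F$. It shows that the bursts of Theorem~\ref{thm:cascade} have the largest order of length possible in a bounded time. It also shows that the quartic model with the same dendrite has a firing rate bounded independently of the cutoff, which supports the distinction drawn in \cite{tou09}.

These results are asymptotic. We give no estimate of the cutoff at which the cascade begins, and it may lie well above the values used in practice. We do not describe the attractors in the gaps between consecutive windows, and the solutions of Theorem~\ref{thm:chaos} are not claimed to be attracting. Theorem~\ref{thm:upper} bounds the number of spikes per unit time and says nothing about the number of bifurcations. Finally, Theorems~\ref{thm:cascade} and~\ref{thm:chaos} use the compartment in an essential way and make no claim about $g=0$.

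\section*{Conclusion}
The logarithmic divergence that affects the adaptation variable of the quadratic model also affects a passive compartment, where it is excitatory. Under Assumption~\ref{ass}, the competition between the two makes the cutoff the parameter of an infinite spike-adding cascade, with one more spike for each factor of about $e^{1/\kappa}$. For suitable weak couplings, chaotic sequences of bursts exist at all large cutoffs. The resulting order $\log\theta$ for the number of spikes in a bounded time cannot be exceeded by attaching any fixed stable linear system to the neuron.

\end{document}
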